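\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ft}{\mathcal{F}_t}
\newcommand{\fs}{f^\star}
\newcommand{\sigmax}{\sigma_{\max}}
\newcommand{\sgd}{\textbf{\texttt{SGD}}\xspace}
\newcommand{\dsgd}{\textbf{\texttt{DSGD}}\xspace}
\newcommand{\gtdsgd}{\textbf{\texttt{GT-DSGD}}\xspace}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmm}{\mathbf{m}}
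\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\og}{\overline{g}}
\newcommand{\ob}{\overline{b}}

\title{A Short Proof of High-Probability Convergence for Stochastic Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the high-probability (HP) convergence of decentralized stochastic gradient descent with gradient tracking (\gtdsgd) under relaxed sub-Gaussian noise. For $n$ agents, $T$ iterations and failure probability $\delta$, Armacki, Cai and Sayed recently obtained the rates $\bigO\big(\frac{\log(1/\delta)}{\sqrt{nT}}\big)$ for non-convex costs and $\bigO\big(\frac{\log(1/\delta)}{nT}\big)$ for Polyak-\L{}ojasiewicz costs, by two separate arguments built on twelve lemmas. We derive both rates from one inequality for one potential function, by choosing its weights in two ways. The proof consists of four short lemmas and uses only elementary inequalities. It also gives sharper bounds: they do not depend on the dimension, and their transient times match those of the mean-squared error analysis of Xin, Khan and Kar. A few parameter dependences in the original statements need correcting. We prove the corrected statements and show by examples that the printed ones fail.
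\end{abstract}

\section{Introduction}

In decentralized learning, $n \geq 2$ agents fit a common model while keeping their data local and talking only to their neighbours. If agent $i$ holds the cost $f_i:\R^d \to \R$, the task is
\begin{equation}\label{eq:problem}
    \min_{x \in \R^d}\Big\{ f(x) = \frac{1}{n}\sum_{i \in [n]} f_i(x) \Big\}.
\end{equation}
Decentralized stochastic gradient descent (\dsgd) is biased when the local costs differ. Gradient tracking (GT) \cite{next,diging,qu} corrects this by letting every agent maintain an estimate of the average gradient. The resulting stochastic method is called \gtdsgd.

Most guarantees for \gtdsgd concern the mean-squared error (MSE). Through Markov's inequality, they control a single run with failure probability $\delta$ at the price of a factor $1/\delta$. A high-probability (HP) guarantee pays only $\log(1/\delta)$. Armacki, Cai and Sayed \cite{acs} gave the first such guarantees for \gtdsgd. Our purpose is to prove their two theorems by a much shorter argument.

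\subsection{Literature Review}

We concentrate on the works from which our argument borrows.

\begin{table}[t]
\caption{Guarantees for \gtdsgd with a general doubly stochastic weight matrix, where $\gamma = 1-\lambda^2$ measures connectivity. ``Confidence'' is the dependence of the leading term on $\delta$ and $d$. The transient time is the number of iterations after which the network-independent rate takes over. The entries for \cite{acs} are for sub-Gaussian noise ($\rho = 0$), with $\epsilon \in (0,1]$ tunable.}
\label{tab:compare}
\centering\small
\begin{tabular}{lcccc}
\toprule
Work & Result & Confidence & Transient time, non-convex & Transient time, P\L{} \\
\midrule
\cite{xin} & MSE & $1/\delta$ & $n^3/\gamma^6$ & $n/\gamma^3$ \\
\cite{acs} & HP & $\log(2d/\delta)$ & $n^3/\gamma^8$ & $n^{1+\epsilon}/\gamma^{4+2\epsilon}$ \\
Theorems \ref{thm:nc} and \ref{thm:pl} & HP & $\log(2/\delta)$ & $n^3/\gamma^6$ & $n/\gamma^3$ \\
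\bottomrule
\end{tabular}
\end{table}

\paragraph{Centralized HP Results.} In the analysis of \sgd, the variance of the martingale term is proportional to the squared gradient norm, so the descent term can absorb it. This device appears in \cite{li-orabona,liu}, and \cite{liu} develops it into a general method based on the moment-generating function (MGF) of a weighted sum. Recursions for the MGF of the last iterate are used in \cite{harvey} for strongly convex costs and in \cite{madden} for Polyak-\L{}ojasiewicz (P\L{}) costs. Telescoping with polynomial weights is also standard, e.g., \cite{lsb}.

\paragraph{Decentralized MSE Results.} The authors in \cite{xin} prove linear speed-up of \gtdsgd for non-convex and P\L{} costs. The works \cite{koloskova,suda} improve the network dependence for symmetric weight matrices, by centering the tracker and treating it jointly with the consensus gap. For convex costs, \cite{alghunaim,spectral} subtract the current stochastic gradient from the tracker, rescale the result, and obtain a one-step decrease of a single potential in expectation. Our network state is of the same kind. We center it at the current average model, as in \cite{suda}, since a minimizer need not exist.

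\paragraph{Decentralized HP Results.} The authors in \cite{armacki-sayed} prove HP rates with linear speed-up for \dsgd, under bounded heterogeneity or strongly convex local costs. The work \cite{acs} removes these conditions using GT, and contains the only earlier proof of these results for \gtdsgd that we know of. It bounds the averaged noise by a matrix MGF argument adapted from \cite{jin}, passing from tails to moments and back to the MGF. It then controls the consensus gap by inverting a linear system. For P\L{} costs it adds a simultaneous induction on three MGFs, a second induction for the consensus gap, and a further MGF recursion.

\subsection{Contributions}

The setting and the two rates are due to \cite{acs}. We add the following.

\begin{enumerate}
    \item We give a self-contained proof in which both theorems follow from one weighted inequality (Lemma \ref{lm:master}). It needs no matrix concentration, no matrix inversion, no coupled MGF inductions and no union bound.

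    \item The bounds lose the factor $\log(2d)$ and the term caused by the growth of the noise, and they have shorter transient times, see Table \ref{tab:compare}. Our absolute constants are large, and we do not optimize them.

    \item Read literally, the two theorems in \cite{acs} are false, because of slips involving the initialization terms and the parameters $\rho$, $\sigma$ and $L$. The announced rates are unaffected. Remarks \ref{rmk:nc} and \ref{rmk:pl} list the corrections. Appendix \ref{app:compare} deduces the corrected statements from ours and gives a counterexample for each slip.
\end{enumerate}

\paragraph{Technical Challenges and Novelty.} The MGF of a sum of dependent errors is hard to control from the MGFs of its parts. We therefore add the errors along each sample path first, using a potential like those in \cite{alghunaim,spectral}. Only the fresh noise then remains to be integrated, and the device of \cite{li-orabona,liu} applies. Two further observations, which we have not seen used in this setting, make this sufficient. First, enlarging the noise scale by a constant turns the growth term of the noise into a small multiple of the squared gradient norm, which the descent term absorbs. Second, raising the weight of the network error geometrically near the horizon makes the same potential control the last iterates of the individual agents, so no separate consensus bound is needed.

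\paragraph{Paper Organization.} Sections \ref{sec:problem} and \ref{sec:method} describe the assumptions and the method. The results are stated in Section \ref{sec:main}, and Section \ref{sec:conc} has closing comments. All proofs are in the Appendix.

\paragraph{Notation.} We write $[m] = \{1,\ldots,m\}$, and $\|\cdot\|$ for the Euclidean and the induced matrix norm. Given local vectors $v_1,\ldots,v_n \in \R^d$, their stack is $\mathbf{v} \in \R^{nd}$ and their average is $\overline{v}$. For a stack, or a pair of stacks, we set $|\mathbf{v}| \coloneqq \|\mathbf{v}\|/\sqrt{n}$. Except in informal statements of rates and transient times, $\bigO(\cdot)$ hides only absolute constants.

\section{Problem Setup}\label{sec:problem}

This section recalls the setting of \cite{acs}. The agents mix information through a matrix $W = [w_{ij}] \in \R^{n \times n}$, whose non-zero entries correspond to communication links. Let $J \coloneqq \frac{1}{n}\mathbf{1}_n\mathbf{1}_n^\top$.

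\begin{assumption}\label{as:network}
    $W$ is doubly stochastic and $\lambda \coloneqq \|W - J\| < 1$.
\end{assumption}

These are the properties of $W$ used in \cite{acs}, and symmetry is not required. We set $\gamma \coloneqq 1-\lambda^2$.

\begin{assumption}\label{as:cost}
    Every $\nabla f_i$ is $L$-Lipschitz, and $\fs \coloneqq \inf_x f(x) > -\infty$.
\end{assumption}

The next condition is used only in Theorem \ref{thm:pl}.

\begin{assumption}\label{as:pl}
    For some $\mu > 0$ and all $x \in \R^d$, we have $2\mu(f(x) - \fs) \leq \|\nabla f(x)\|^2$.
\end{assumption}

We take $\kappa \coloneqq L/\mu \geq 1$, which is automatic unless $f$ is constant. In iteration $t$, agent $i$ computes a stochastic gradient $g_i^t$ from its model $x_i^t$ and a fresh sample. Let $z_i^t \coloneqq g_i^t - \nabla f_i(x_i^t)$, let $\Ft$ be generated by the samples drawn before iteration $t$, and write $\E_t \coloneqq \E[\,\cdot \mid \Ft]$. The step-sizes $\alpha_t > 0$ are deterministic.

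\begin{assumption}\label{as:noise}
    Given $\Ft$, the vectors $z_1^t,\ldots,z_n^t$ are independent and have mean zero. For some $\sigma_i > 0$, $\rho \geq 0$ and $\varepsilon > 0$, and all $i \in [n]$ and $t \geq 1$, almost surely
    \begin{equation*}
        \E_t \exp\big(\|z_i^t\|^2/\sigma_i^2\big) \leq \exp\big(1 + \rho\alpha_t^{2+\varepsilon}\|\nabla f(x_i^t)\|\big).
    \end{equation*}
\end{assumption}

This is the relaxed sub-Gaussian condition of \cite{acs}. That work conditions on the past models, which gives the same conditional law because the samples are independent across agents and iterations. We write $\sigma^2 \coloneqq \frac{1}{n}\sum_{i}\sigma_i^2$ and $\sigmax \coloneqq \max_i \sigma_i$.

\section{The Gradient Tracking Method}\label{sec:method}

\gtdsgd starts from deterministic models $x_i^1$ and from $y_i^0 = g_i^0 = 0$. In iteration $t \geq 1$, agent $i$ updates its tracker and then its model:
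\begin{equation}\label{eq:method}
    y_i^t = \sum_{j \in [n]} w_{ij}\big(y_j^{t-1} + g_j^t - g_j^{t-1}\big), \qquad x_i^{t+1} = \sum_{j \in [n]} w_{ij}\big(x_j^t - \alpha_t y_j^t\big).
\end{equation}
Averaging over the agents gives $\oy^t = \og^t$, and so $\ox^{t+1} = \ox^t - \alpha_t\og^t$. We measure the initialization by
\begin{equation*}
    \Delta_f \coloneqq f(\ox^1) - \fs, \quad \Delta_x \coloneqq \frac{1}{n}\sum_{i}\|x_i^1 - \ox^1\|^2, \quad \Delta_g \coloneqq \frac{1}{n}\sum_{i}\Big\|\nabla f_i(x_i^1) - \frac{1}{n}\sum_{j}\nabla f_j(x_j^1)\Big\|^2.
\end{equation*}

\section{Main Results}\label{sec:main}

Subsection \ref{sub:prelim} treats the noise and defines the network state. Subsection \ref{sub:nc} builds the weighted inequality and applies it to non-convex costs, and Subsection \ref{sub:pl} applies it to P\L{} costs.

\subsection{Preliminaries}\label{sub:prelim}

We need one fact about the noise.

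\begin{lemma}\label{lm:noise}
    Let $Z_1,\ldots,Z_n \in \R^d$ be independent and zero-mean, with $\E\exp(\|Z_i\|^2/\tau_i^2) \leq e^{1+r_i}$ for some $\tau_i > 0$ and $r_i \geq 0$. Put $S = \sum_i \tau_i^2$. If $0 \leq \theta_1 \leq \frac{1}{48S}$ and $0 \leq \theta_2 \leq \frac{1}{3\max_i\tau_i^2}$, then for all $v_1,\ldots,v_n \in \R^d$
    \begin{equation*}
        \log\E\exp\Big(\sum_i\langle v_i,Z_i\rangle + \theta_1\Big\|\sum_i Z_i\Big\|^2 + \theta_2\sum_i\|Z_i\|^2\Big) \leq 3\sum_i\tau_i^2\|v_i\|^2 + (2\theta_1+\theta_2)S + \sum_i r_i.
    \end{equation*}
\end{lemma}

\begin{remark}
    Dimension-free concentration for sums of random vectors is classical, e.g., \cite{pinelis}. Lemma \ref{lm:noise} is a form of it that allows $r_i > 0$ and has a short direct proof. It shows that the factor $\log(2d)$ in \cite{acs} is unnecessary.
\end{remark}

Let $\bP \coloneqq (I_n - J) \otimes I_d$, and let $\bh^t$ be the stack of the vectors $\nabla f_i(\ox^t)$. The \emph{network state} is the pair
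\begin{equation}\label{eq:state}
    \bs^t \coloneqq (\be^t, c_t\bu^t), \quad \text{where} \quad \be^t \coloneqq \bP\bx^t, \quad \bu^t \coloneqq \bP(\by^{t-1} - \bg^{t-1} + \bh^t), \quad c_t \coloneqq \frac{4\alpha_t\lambda^2}{\gamma}.
\end{equation}
Its first component is the consensus gap. Unlike the tracker $\by^t$, the state $\bs^t$ is $\Ft$-measurable. The step-sizes will satisfy
\begin{equation}\label{eq:step}
    \alpha_{t+1} \leq \alpha_t \leq \min\Big\{\frac{1}{4L}, \frac{\gamma^2}{27\lambda^2L}\Big\} \quad \text{for all } t \geq 1.
\end{equation}

\subsection{Non-convex Costs}\label{sub:nc}

Along every sample path, the state contracts up to the movement of the average and the fresh noise.

\begin{lemma}\label{lm:consensus}
    Let Assumptions \ref{as:network} and \ref{as:cost} and condition \eqref{eq:step} hold. For each $t \geq 1$ there is an $\Ft$-measurable $\bq^t \in \R^{nd}$, with $|\bq^t|^2 \leq 17c_t^2|\bs^t|^2$, such that
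    \begin{equation*}
        |\bs^{t+1}|^2 \leq \Big(1-\frac{\gamma}{6}\Big)|\bs^t|^2 + \frac{\gamma}{7}\alpha_t^2\|\og^t\|^2 + \frac{1}{n}\langle\bq^t,\bz^t\rangle + 5c_t^2|\bz^t|^2.
    \end{equation*}
\end{lemma}

We now add the state to the optimality gap. Its weight is set by any deterministic sequence $\beta_t$ with
\begin{equation}\label{eq:beta}
    \alpha_t \leq \beta_t \leq \frac{1}{4L}, \qquad \beta_{t+1} \leq \Big(1+\frac{\gamma}{12}\Big)\beta_t.
\end{equation}
Theorem \ref{thm:nc} uses only $\beta_t = \alpha_t$. With $\ell_t \coloneqq 12L^2\beta_t/\gamma$, define the potential and the descent term
\begin{equation*}
    V_t \coloneqq f(\ox^t) - \fs + \ell_t|\bs^t|^2, \qquad D_t \coloneqq \alpha_t\|\nabla f(\ox^t)\|^2 + \beta_tL^2|\bs^t|^2.
\end{equation*}
The noise enters through a drift $\eta_t$ and a fluctuation scale $\omega_t$, both deterministic:
\begin{equation*}
    \eta_t \coloneqq \frac{\alpha_t^2L\sigma^2}{n} + \chi_t\sigma^2, \qquad \omega_t \coloneqq \frac{\alpha_t\sigma^2}{n} + \frac{\chi_t\sigmax^2}{n\gamma}, \qquad \text{where} \quad \chi_t \coloneqq \frac{\alpha_t^2\beta_t\lambda^4L^2}{\gamma^3}.
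\end{equation*}

\begin{lemma}\label{lm:descent}
    Let Assumptions \ref{as:network} and \ref{as:cost} and conditions \eqref{eq:step}--\eqref{eq:beta} hold. For each $t \geq 1$ there are $\Ft$-measurable $v_i^t \in \R^d$, with $\sum_i\sigma_i^2\|v_i^t\|^2 \leq 10^5\omega_tD_t$, such that
    \begin{equation*}
        V_{t+1} \leq V_t - \frac{D_t}{2} + \underbrace{\sum_i\langle v_i^t,z_i^t\rangle + 2\alpha_t^2L\|\oz^t\|^2 + 1040\chi_t|\bz^t|^2}_{\eqqcolon N_t}.
    \end{equation*}
\end{lemma}

The noise term $N_t$ has the form treated in Lemma \ref{lm:noise}. This leads to the inequality behind both theorems.

\begin{lemma}\label{lm:master}
    There is an absolute constant $K$ with the following property. Let Assumptions \ref{as:network}, \ref{as:cost} and \ref{as:noise} and conditions \eqref{eq:step}--\eqref{eq:beta} hold, and let $n\rho^2\alpha_t^{3+2\varepsilon}\omega_t \leq 1$ for all $t$. Then, for any deterministic weights $\pi_1,\ldots,\pi_m > 0$ and any $\delta \in (0,1)$, with probability at least $1-\delta$
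    \begin{equation*}
        \sum_{t \in [m]}\pi_t\Big(V_{t+1} - V_t + \frac{D_t}{4}\Big) \leq K\sum_{t \in [m]}\pi_t\eta_t + K\log(1/\delta)\max_{t \in [m]}\pi_t\omega_t.
    \end{equation*}
\end{lemma}

Constant weights give the first theorem.

\begin{theorem}\label{thm:nc}
    Let Assumptions \ref{as:network}, \ref{as:cost} and \ref{as:noise} hold. Let $\alpha_t \equiv \alpha$ satisfy \eqref{eq:step} and $n\rho^2\alpha^{3+2\varepsilon}\omega \leq 1$, where $\omega \coloneqq \frac{\alpha\sigma^2}{n} + \frac{\alpha^3\lambda^4L^2\sigmax^2}{n\gamma^4}$. For any $T \geq 1$ and $\delta \in (0,1)$, with probability at least $1-\delta$
    \begin{equation}\label{eq:nc-general}
        \frac{1}{nT}\sum_{t \in [T]}\sum_{i \in [n]}\|\nabla f(x_i^t)\|^2 = \bigO\bigg(\frac{\Delta_f + \omega\log(1/\delta)}{\alpha T} + \frac{\alpha L\sigma^2}{n} + \frac{L^2\Delta_x}{\gamma T} + \frac{\alpha^2\lambda^4L^2}{\gamma^3}\Big(\sigma^2 + \frac{\Delta_g}{T}\Big)\bigg).
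    \end{equation}
    In particular, if $\alpha = \min\{\sqrt{n/T},C\}$ for some $C > 0$, and $\omega \leq 1$, then the right-hand side is
    \begin{equation}\label{eq:nc-tuned}
        \bigO\bigg(\frac{\log(1/\delta) + \Delta_f + \sigma^2L}{\sqrt{nT}} + \frac{\log(1/\delta) + \Delta_f}{CT} + \frac{L^2\Delta_x}{\gamma T} + \frac{n\sigma^2\lambda^4L^2}{\gamma^3T} + \frac{n\lambda^4L^2\Delta_g}{\gamma^3T^2}\bigg).
    \end{equation}
\end{theorem}

\begin{remark}\label{rmk:nc}
    Theorem \ref{thm:nc} implies \cite[Theorem 1]{acs} after three corrections to that statement. Its $\Delta_x$ term should not be divided by $n$. Its $\Delta_g$ term should not be divided by $d$. Its restriction $16n\rho^2\alpha^{1+\varepsilon} \leq 1$ should read $16n\rho\alpha^{1+\varepsilon} \leq 1$, which is what the proof there uses. We also cover the restriction as printed whenever $T \geq n$, $\rho = 0$ or $\rho \geq 1$.
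\end{remark}

\begin{remark}
    The network noise term in \eqref{eq:nc-tuned} has $\gamma^{-3}$ where \cite{acs} has $\gamma^{-4}$. The gain comes from keeping the term $\langle\bq^t,\bz^t\rangle$ in Lemma \ref{lm:consensus}. It vanishes in an MSE analysis, and here it is absorbed by $D_t$. The transient time becomes $\bigO(n^3/\gamma^6)$, as in \cite{xin}, see Appendix \ref{app:transient}.
\end{remark}

\subsection{P\L{} Costs}\label{sub:pl}

Polynomial weights in Lemma \ref{lm:master} give the second theorem, without any further lemma.

\begin{theorem}\label{thm:pl}
    Let Assumptions \ref{as:network}--\ref{as:noise} hold, and let $\alpha_t = \frac{a}{\mu(t+t_0)}$ with $a \geq 6$ and $t_0 \geq 27a\kappa/\gamma^2$. Define
    \begin{equation*}
        \Omega_t \coloneqq \frac{\alpha_t\sigma^2}{n} + \frac{\alpha_t^2\lambda^4L\sigma^2}{\gamma^3} = \frac{a\sigma^2}{\mu n(t+t_0)} + \frac{a^2\kappa\lambda^4\sigma^2}{\mu\gamma^3(t+t_0)^2},
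    \end{equation*}
    and suppose that $n\rho^2\alpha_1^{3+2\varepsilon}\Omega_1 \leq 1$. For any $T \geq 2$ and $\delta \in (0,1)$, with probability at least $1-\delta$
    \begin{equation*}
        \frac{1}{n}\sum_{i \in [n]}\big(f(x_i^T) - \fs\big) = \bigO\bigg(\big(\log(1/\delta) + a\kappa\big)\Omega_T + \Big(\frac{t_0+1}{T+t_0}\Big)^{a/2}\Big(\Delta_f + L\Delta_x + \frac{\alpha_1^2\lambda^4L\Delta_g}{\gamma^2}\Big)\bigg).
    \end{equation*}
\end{theorem}

\begin{remark}\label{rmk:pl}
    The hypotheses of \cite[Theorem 2]{acs}, as printed, imply ours. Our bound implies the bound there after three corrections. The initial error should include the $\Delta_g$ term above. The coefficient $\nu^{-1}$ of $\log(2/\delta)$ should be multiplied by $\max\{1,\sigma^2\}$. In the requirement $t_0 \geq 64na^3\kappa^3\lambda^2L/\gamma^4$, the factor $L$ should be $\max\{1,L\}$.
\end{remark}

\begin{remark}
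    Theorem \ref{thm:pl} does not need a shared initialization, and its transient time is $\bigO(n/\gamma^3)$, as in \cite{xin}. For a closely related variant of \gtdsgd with a constant step-size, \cite{spectral} shows that the factor $\gamma^{-3}$ in the network noise term cannot be improved in general, even in the MSE sense.
\end{remark}

\section{Conclusion}\label{sec:conc}

Both HP guarantees for \gtdsgd follow from a pathwise descent inequality and one conditional MGF bound. The argument removes the dependence on the dimension and closes the gap to the MSE transient times of \cite{xin}. For symmetric positive semidefinite weight matrices, shorter MSE transient times are known \cite{koloskova,suda}. We have not addressed their HP counterparts, which would require a version of Lemma \ref{lm:consensus} that uses the spectrum of $W$.

\appendix

\section{Introduction}

Appendix \ref{app:ineq} lists the standard facts we use, and Appendices \ref{app:noise}--\ref{app:pl} contain the complete proof of both theorems. Appendix \ref{app:transient} computes the transient times, and Appendix \ref{app:compare} compares our statements with those of \cite{acs}.

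\section{Useful Inequalities}\label{app:ineq}

Besides Markov's inequality, we use only the following facts.

\begin{proposition}
    Let $X,X_1,\ldots,X_k$ be non-negative random variables.
    \begin{enumerate}
        \item (Jensen) $\E X^\theta \leq (\E X)^\theta$ for $\theta \in [0,1]$.
        \item (H\"older) $\E\prod_j X_j \leq \prod_j(\E X_j^k)^{1/k}$.
        \item (Young) $\|u+v\|^2 \leq \|u\|^2/\vartheta + \|v\|^2/(1-\vartheta)$ for $\vartheta \in (0,1)$.
        \item $e^x \leq x + e^{x^2}$ for all $x \in \R$.
        \item (Smoothness) Under Assumption \ref{as:cost}, $f(x) \leq f(y) + \langle\nabla f(y),x-y\rangle + \frac{L}{2}\|x-y\|^2$.
    \end{enumerate}
\end{proposition}

\section{Technical Results}\label{app:noise}

\begin{proof}[Proof of Lemma \ref{lm:noise}]
    We bound the three terms separately. Jensen's inequality gives
    \begin{equation}\label{eq:square}
        \E e^{\theta\|Z_i\|^2} \leq e^{\theta\tau_i^2 + r_i} \quad \text{for } 0 \leq \theta \leq \tau_i^{-2}.
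    \end{equation}
    The usual two-case argument, as in \cite{li-orabona,acs}, then gives
    \begin{equation}\label{eq:linear}
        \E e^{\langle v,Z_i\rangle} \leq e^{\tau_i^2\|v\|^2 + r_i} \quad \text{for all } v \in \R^d.
    \end{equation}
    Indeed, if $\tau_i\|v\| \leq 1$, use $e^x \leq x + e^{x^2}$, $\E Z_i = 0$ and \eqref{eq:square} with $\theta = \|v\|^2$. Otherwise, use $\langle v,Z_i\rangle \leq \frac{1}{2}\tau_i^2\|v\|^2 + \frac{1}{2}\tau_i^{-2}\|Z_i\|^2$, then \eqref{eq:square} and $\frac{1}{2} \leq \frac{1}{2}\tau_i^2\|v\|^2$.

    For the norm of the sum, we add one vector at a time. For $0 \leq k \leq n$, let $U_k = \sum_{i \leq k}Z_i$ and $\phi_k = \frac{1}{8}(S + \sum_{i \leq k}\tau_i^2)^{-1}$, so that $\phi_{k-1} - \phi_k = 8\tau_k^2\phi_{k-1}\phi_k \geq 8\tau_k^2\phi_k^2$. Expand $\|U_{k-1} + Z_k\|^2$ and apply H\"older's inequality to the two terms containing $Z_k$. By \eqref{eq:square} and \eqref{eq:linear},
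    \begin{equation*}
        \E\big[e^{\phi_k\|U_k\|^2} \mid U_{k-1}\big] \leq e^{(\phi_k + 8\tau_k^2\phi_k^2)\|U_{k-1}\|^2 + \phi_k\tau_k^2 + r_k} \leq e^{\phi_{k-1}\|U_{k-1}\|^2}e^{\tau_k^2/(8S) + r_k}.
    \end{equation*}
    Iterating gives $\E e^{\|U_n\|^2/(16S)} \leq e^{1/8 + \sum_i r_i}$, and so, by Jensen's inequality,
    \begin{equation}\label{eq:sum}
        \E e^{\theta\|U_n\|^2} \leq e^{2\theta S + \sum_i r_i} \quad \text{for } 0 \leq \theta \leq 1/(16S).
    \end{equation}
    The lemma follows from H\"older's inequality with three factors, independence, and \eqref{eq:square}--\eqref{eq:sum}.
\end{proof}

\section{Analysis Setup}\label{app:setup}

Let $\bW = W \otimes I_d$ and $\bA = (W-J) \otimes I_d$, so that $\bP\bW = \bA = \bA\bP$ and $\|\bA\| = \lambda$. Let $\bb^t$ be the stack of the vectors $\nabla f_i(x_i^t) - \nabla f_i(\ox^t)$. It is $\Ft$-measurable, and
\begin{equation}\label{eq:lipschitz}
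    \bg^t = \bh^t + \bb^t + \bz^t, \qquad \|\ob^t\| \leq |\bb^t| \leq L|\be^t|, \qquad |\bh^{t+1} - \bh^t| \leq L\alpha_t\|\og^t\|.
\end{equation}
The tracker update in \eqref{eq:method} gives $\bP\by^t = \bA(\bu^t + \bb^t + \bz^t)$. Substituting this in $\be^{t+1} = \bA(\be^t - \alpha_t\bP\by^t)$ and in the definition of $\bu^{t+1}$, we obtain
\begin{equation}\label{eq:dynamics}
\begin{aligned}
    \be^{t+1} &= \bA\be^t - \alpha_t\bA^2(\bu^t + \bb^t + \bz^t), \\
    \bu^{t+1} &= \bA\bu^t + (\bA - \bP)(\bb^t + \bz^t) + \bP(\bh^{t+1} - \bh^t).
\end{aligned}
\end{equation}
Condition \eqref{eq:step} gives $c_tL \leq 4\gamma/27$. Since $\bu^1 = \bP\bh^1$ and $|\bP(\bh^1 + \bb^1)|^2 = \Delta_g$, we have $|\bu^1|^2 \leq 2\Delta_g + 2L^2\Delta_x$, and therefore
\begin{equation}\label{eq:initial}
    |\bs^1|^2 \leq 2\Delta_x + 32\alpha_1^2\lambda^4\Delta_g/\gamma^2.
\end{equation}
Finally, $\|\nabla f(x_i^t)\|^2 \leq 2\|\nabla f(\ox^t)\|^2 + 2L^2\|x_i^t - \ox^t\|^2$ and $\alpha_t \leq \beta_t$ give
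\begin{equation}\label{eq:local}
    \frac{\alpha_t}{n}\sum_i\|\nabla f(x_i^t)\|^2 \leq 2D_t.
\end{equation}

\section{Proofs for Non-convex Costs}\label{app:nc}

\begin{proof}[Proof of Lemma \ref{lm:consensus}]
    By \eqref{eq:dynamics}, we have $(\be^{t+1},c_t\bu^{t+1}) = \bmm + \bB\bz^t + \bp$, where
    \begin{gather*}
        \bmm = \big(\bA\be^t,\ c_t\bA\bu^t\big) + \big(-\alpha_t\bA^2\bu^t,\ c_t(\bA-\bP)\bb^t\big) - \big(\alpha_t\bA^2\bb^t,\ 0\big), \\
        \bB\bz = \big(-\alpha_t\bA^2\bz,\ c_t(\bA-\bP)\bz\big), \qquad \bp = \big(0,\ c_t\bP(\bh^{t+1} - \bh^t)\big).
    \end{gather*}
    We use \eqref{eq:lipschitz} together with $\alpha_t\lambda^2 = \gamma c_t/4$, $c_tL \leq 4\gamma/27$ and $\|\bA - \bP\| \leq 2$. In the norm $|\cdot|$, the first pair in $\bmm$ is at most $\lambda|\bs^t| \leq (1-\frac{\gamma}{2})|\bs^t|$. The components of the second are at most $\frac{\gamma}{4}|c_t\bu^t|$ and $\frac{8\gamma}{27}|\be^t|$, so that pair is at most $\frac{8\gamma}{27}|\bs^t|$. The third is at most $\frac{\gamma}{27}|\bs^t|$. With $\vartheta = 1 - \frac{\gamma}{6} \geq \frac{5}{6}$, we thus have
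    \begin{equation*}
        |\bmm| \leq \vartheta|\bs^t|, \qquad \|\bB\|^2 \leq \alpha_t^2\lambda^4 + 4c_t^2 \leq \frac{65}{16}c_t^2, \qquad |\bp| \leq \frac{4\gamma}{27}\alpha_t\|\og^t\|.
    \end{equation*}
    Since $c_{t+1} \leq c_t$, Young's inequality gives
    \begin{equation*}
        |\bs^{t+1}|^2 \leq \frac{1}{\vartheta}|\bmm + \bB\bz^t|^2 + \frac{6}{\gamma}|\bp|^2 \leq \vartheta|\bs^t|^2 + \frac{2}{\vartheta n}\langle\bB^\top\bmm,\bz^t\rangle + 5c_t^2|\bz^t|^2 + \frac{\gamma}{7}\alpha_t^2\|\og^t\|^2.
    \end{equation*}
    The vector $\bq^t = \frac{2}{\vartheta}\bB^\top\bmm$ is $\Ft$-measurable and satisfies $|\bq^t|^2 \leq \frac{65}{4}c_t^2|\bs^t|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:descent}]
    Write $\nabla_t = \nabla f(\ox^t)$. By \eqref{eq:beta}, we have $(1-\frac{\gamma}{6})\ell_{t+1} \leq (1-\frac{\gamma}{12})\ell_t = \ell_t - \beta_tL^2$ and $\frac{\gamma}{7}\ell_{t+1} \leq \frac{L}{2}$. Multiply Lemma \ref{lm:consensus} by $\ell_{t+1}$ and add the smoothness inequality for $\ox^{t+1} = \ox^t - \alpha_t\og^t$, to get
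    \begin{equation*}
        V_{t+1} \leq V_t - \beta_tL^2|\bs^t|^2 - \alpha_t\langle\nabla_t,\og^t\rangle + \alpha_t^2L\|\og^t\|^2 + \frac{\ell_{t+1}}{n}\langle\bq^t,\bz^t\rangle + 5\ell_{t+1}c_t^2|\bz^t|^2.
    \end{equation*}
    Since $\og^t = \nabla_t + \ob^t + \oz^t$ and $\alpha_tL \leq \frac{1}{4}$, we have $\alpha_t^2L\|\og^t\|^2 \leq \frac{\alpha_t}{2}\|\nabla_t + \ob^t\|^2 + 2\alpha_t^2L\|\oz^t\|^2$. Moreover,
    \begin{equation*}
        -\alpha_t\langle\nabla_t,\nabla_t + \ob^t\rangle + \frac{\alpha_t}{2}\|\nabla_t + \ob^t\|^2 = \frac{\alpha_t}{2}\|\ob^t\|^2 - \frac{\alpha_t}{2}\|\nabla_t\|^2 \leq \frac{\beta_tL^2}{2}|\bs^t|^2 - \frac{\alpha_t}{2}\|\nabla_t\|^2.
    \end{equation*}
    From $\ell_{t+1} \leq 13L^2\beta_t/\gamma$ we get $\ell_{t+1}c_t^2 \leq 208\chi_t$. The stated inequality follows with $v_i^t = (\ell_{t+1}q_i^t - \alpha_t\nabla_t)/n$, and
    \begin{equation*}
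        \sum_i\sigma_i^2\|v_i^t\|^2 \leq \frac{2\alpha_t^2\sigma^2}{n}\|\nabla_t\|^2 + \frac{34\ell_{t+1}^2c_t^2\sigmax^2}{n}|\bs^t|^2 \leq 10^5\omega_tD_t,
    \end{equation*}
    because $34 \cdot 13 \cdot 208 < 10^5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:master}]
    Fix a large absolute constant $M$ and put $K = M^2/16$. The value $M = 4 \cdot 10^7$ suffices. By Jensen's inequality and $\frac{1+x}{M} \leq 1 + \frac{x^2}{M^2}$, Assumption \ref{as:noise} implies that, given $\Ft$, the vectors $z_i^t$ satisfy the hypothesis of Lemma \ref{lm:noise} with
    \begin{equation*}
        \tau_i^2 = M\sigma_i^2, \qquad r_i = M^{-2}\rho^2\alpha_t^{4+2\varepsilon}\|\nabla f(x_i^t)\|^2.
    \end{equation*}
    By \eqref{eq:local} and the condition on $\rho$, we have $\omega_t\sum_i r_i \leq 2D_t/M^2$.

    We apply Lemma \ref{lm:noise} to $N_t/(K\omega_t)$, for which $\theta_1 = \frac{2\alpha_t^2L}{n^2K\omega_t}$, $\theta_2 = \frac{1040\chi_t}{nK\omega_t}$ and $S = Mn\sigma^2$. This is allowed, since the definition of $\omega_t$ gives $\theta_1S \leq \frac{M}{2K} \leq \frac{1}{48}$ and $\theta_2\max_i\tau_i^2 \leq \frac{1040M}{K} \leq \frac{1}{3}$. The result is
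    \begin{equation*}
        K\omega_t\log\E_te^{N_t/(K\omega_t)} \leq \frac{3 \cdot 10^5M}{K}D_t + 1040M\eta_t + \frac{2K}{M^2}D_t \leq \frac{D_t}{4} + K\eta_t.
    \end{equation*}
    By Lemma \ref{lm:descent}, the $\mathcal{F}_{t+1}$-measurable variable $X_t = V_{t+1} - V_t + D_t/4 - K\eta_t$ therefore satisfies $\E_te^{\theta X_t} \leq 1$ for $\theta = 1/(K\omega_t)$. By Jensen's inequality, the same holds for all smaller $\theta \geq 0$. With $H = K\max_{t \in [m]}\pi_t\omega_t$, the tower rule gives $\E\exp\big(\sum_{t \in [m]}\pi_tX_t/H\big) \leq 1$. By Markov's inequality, $\sum_{t \in [m]}\pi_tX_t \leq H\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
    Apply Lemma \ref{lm:master} with $\beta_t = \alpha$, $\pi_t = 1$ and $m = T$, so that $\omega_t = \omega$ and $\eta_t = \eta_1$. The sum telescopes and $V_{T+1} \geq 0$. By \eqref{eq:local}, with probability at least $1-\delta$
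    \begin{equation*}
        \frac{\alpha}{8n}\sum_{t \in [T]}\sum_{i \in [n]}\|\nabla f(x_i^t)\|^2 \leq \Delta_f + \frac{12\alpha L^2}{\gamma}|\bs^1|^2 + KT\eta_1 + K\omega\log(1/\delta).
    \end{equation*}
    Inserting \eqref{eq:initial} and dividing by $\alpha T/8$ gives \eqref{eq:nc-general}. For \eqref{eq:nc-tuned}, use $\alpha \leq \sqrt{n/T}$ and $\frac{1}{\alpha T} \leq \frac{1}{\sqrt{nT}} + \frac{1}{CT}$.
\end{proof}

\section{Proofs for P\L{} Costs}\label{app:pl}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
    The choice of $t_0$ gives $\mu\alpha_t \leq L\alpha_t \leq \gamma^2/27$, so \eqref{eq:step} holds. Take
    \begin{equation*}
        \beta_t = \max\Big\{\alpha_t,\ \frac{\gamma}{24L}\Big(1+\frac{\gamma}{12}\Big)^{-|T-t|}\Big\}, \qquad \pi_t = \Big(\frac{\alpha_T}{\alpha_{t+1}}\Big)^{a/2} = \Big(\frac{t+1+t_0}{T+t_0}\Big)^{a/2}.
    \end{equation*}
    Then \eqref{eq:beta} holds and $\beta_t \leq \beta_T = \frac{\gamma}{24L}$, that is, $\ell_t \leq \ell_T = \frac{L}{2}$. Since $\sigmax^2 \leq n\sigma^2$, it follows that $\omega_t \leq \Omega_t \leq \Omega_1$, so Lemma \ref{lm:master} applies. Averaging the smoothness inequality at $\ox^T$ over the agents cancels its linear term and gives
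    \begin{equation*}
        \frac{1}{n}\sum_i\big(f(x_i^T) - \fs\big) \leq f(\ox^T) - \fs + \frac{L}{2}|\be^T|^2 \leq V_T.
    \end{equation*}

    It remains to bound $V_T$. Assumption \ref{as:pl} and $\beta_tL^2 = \frac{\gamma}{12}\ell_t \geq 2\mu\alpha_t\ell_t$ give $D_t \geq 2\mu\alpha_tV_t$. Since $\pi_t/\pi_{t-1} = (1+\frac{1}{t+t_0})^{a/2} \leq e^{\mu\alpha_t/2}$, we get
    \begin{equation*}
        \pi_t(V_t - D_t/4) \leq \pi_t(1 - \mu\alpha_t/2)V_t \leq \pi_{t-1}V_t.
    \end{equation*}
    For $m = T-1$, the left-hand side in Lemma \ref{lm:master} is thus at least $\sum_{t<T}(\pi_tV_{t+1} - \pi_{t-1}V_t) = V_T - \pi_0V_1$. Hence, with probability at least $1-\delta$
    \begin{equation}\label{eq:pl-final}
        V_T \leq \pi_0V_1 + K\sum_{t \in [T-1]}\pi_t\eta_t + K\log(1/\delta)\max_{t \in [T-1]}\pi_t\Omega_t.
    \end{equation}

    Because $a/2 \geq 3$ and $(\alpha_t/\alpha_{t+1})^3 \leq 2$, we have $\pi_t\alpha_t^k \leq 2\alpha_T^k$ for $k \in \{1,2,3\}$ and $t < T$. In particular, $\pi_t\Omega_t \leq 2\Omega_T$. Bounding the maximum in $\beta_t$ by a sum and using $\sum_{j \geq 1}(1+\frac{\gamma}{12})^{-j} = \frac{12}{\gamma}$, we also get
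    \begin{equation*}
        \sum_{t \in [T-1]}\pi_t\eta_t \leq \frac{2T\alpha_T^2L\sigma^2}{n} + \frac{\lambda^4L^2\sigma^2}{\gamma^3}\Big(2T\alpha_T^3 + \frac{\alpha_T^2}{L}\Big) \leq (2T\alpha_TL + 1)\Omega_T \leq 3a\kappa\Omega_T.
    \end{equation*}
    Substituting these bounds, $V_1 \leq \Delta_f + \frac{L}{2}|\bs^1|^2$ and \eqref{eq:initial} in \eqref{eq:pl-final} proves the theorem.
\end{proof}

\section{On the Transient Time}\label{app:transient}

Here we track only $n$, $\gamma$ and $T$, and regard all other parameters, including $\rho$, as fixed. In Theorem \ref{thm:nc}, all conditions hold when $C$ is a small enough constant multiple of $\gamma^2$. The bound \eqref{eq:nc-tuned} is then $\bigO\big(\frac{1}{\sqrt{nT}} + \frac{n}{\gamma^3T}\big)$, and its first term dominates for $T \geq n^3/\gamma^6$.

In Theorem \ref{thm:pl}, take $a = 6$ and let $t_0$ be a large enough constant multiple of $n^{1/3}/\gamma^2$. The condition on $\rho$ holds, since its left-hand side is $\bigO(t_0^{-4} + n\gamma^{-3}t_0^{-5})$. The bound is $\bigO\big(\frac{1}{nT} + \frac{1}{\gamma^3T^2} + \frac{n}{\gamma^6T^3}\big)$, and its first term dominates for $T \geq n/\gamma^3$.

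\section{On the Original Statements}\label{app:compare}

This appendix justifies Remarks \ref{rmk:nc} and \ref{rmk:pl}. The proofs above do not depend on it.

\paragraph{Non-convex costs.} Theorem 1 of \cite{acs} takes $\alpha = \min\{\sqrt{n/T},C\}$, under restrictions that include\footnote{The statement in \cite{acs} lacks a comma after the entry $n/(9\sigma^2)$. We follow the list at the end of its proof, which has the comma.}
\begin{equation*}
    C \leq \frac{1}{4L}, \quad C \leq \frac{\gamma^2}{16\sqrt{3}\lambda^2L}, \quad C \leq \frac{n}{9\sigma^2}, \quad C^3 \leq \frac{n\gamma^4}{1614\lambda^4L^2\sigmax^2}, \quad 16n\rho^2C^{1+\varepsilon} \leq 1.
\end{equation*}
Its printed bound is
\begin{equation}\label{eq:printed-nc}
\begin{aligned}
    \bigO\bigg(&\frac{\log(1/\delta) + \Delta_f + \sigma^2L(1+\log(2d))}{\sqrt{nT}} + \frac{n^{(3+\varepsilon)/2}\rho}{T^{(1+\varepsilon)/2}} \\
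    &+ \frac{\log(1/\delta) + \Delta_f}{CT} + \frac{L^2\Delta_x}{n\gamma T} + \frac{n\sigma^2\lambda^4L^2}{\gamma^4T} + \frac{nL^2\Delta_g}{d\gamma^3T^2}\bigg).
\end{aligned}
\end{equation}
The first two restrictions give \eqref{eq:step}, as $16\sqrt{3} > 27$. The next two give $\omega \leq \frac{1}{9} + \frac{1}{1614} < 1$. The last gives $n\rho^2\alpha^{3+2\varepsilon} \leq 1$ when $\alpha \leq 1$, and so for all $T \geq n$. Its corrected form $16n\rho\alpha^{1+\varepsilon} \leq 1$, which the printed form implies if $\rho = 0$ or $\rho \geq 1$, gives $n\rho^2\alpha^{3+2\varepsilon} \leq \alpha/n \leq 1$ for every $T$. Thus \eqref{eq:nc-tuned} holds. Term by term, it is at most \eqref{eq:printed-nc} with the divisors $n$ and $d$ removed from the $\Delta_x$ and $\Delta_g$ terms.

\paragraph{P\L{} costs.} Theorem 2 of \cite{acs} assumes $\Delta_x = 0$ and $a \geq 6$. Its lower bounds on $t_0$ include
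\begin{gather*}
    A_1 = \frac{64na^3\kappa^3\lambda^2L}{\gamma^4}, \qquad A_2 = \frac{576a^4\kappa^2}{\mu^2}, \qquad A_3 = 6a\kappa L, \\
    A_4 = \frac{6a}{\mu}, \qquad A_5 = \frac{384a^2\sigma^2\kappa}{\mu}, \qquad A_6 = \frac{a(4n\rho)^{1/(1+\varepsilon)}}{\mu}.
\end{gather*}
With $\nu = \min\big\{1,\frac{n}{96\sigmax^2\lambda^2},\frac{\mu}{24a^2\kappa}\big\}$ and a constant $C' \geq 0$ that does not depend on $T$, $\delta$ or $\Delta_g$, its printed bound is
\begin{equation}\label{eq:printed-pl}
    \bigO\bigg(\frac{\nu^{-1}\log(2/\delta) + \sigma^2\kappa(1+\log(2d))/\mu}{n(T+t_0)} + \frac{\kappa(1+\kappa)C'}{\mu(T+t_0)^2} + \Big(\frac{t_0+1}{T+t_0}\Big)^{a/2}\Delta_f\bigg).
\end{equation}
We have $t_0 \geq (A_2A_3^2)^{1/3} \geq 27a^2\kappa^2$ and $t_0 \geq (A_1A_4)^{1/2} \geq 27a^2\kappa^2\lambda/\gamma^2$. Since $\max\{\gamma^2,\lambda\} \geq \frac{1}{2}$, this gives $t_0 \geq 27a\kappa/\gamma^2$. The bounds $A_4$, $A_5$ and $A_6$ give $\alpha_1 \leq 1$, $\alpha_1\sigma^2 \leq 1$ and $n\rho\alpha_1^{1+\varepsilon} \leq \frac{1}{4}$, while $t_0^2 \geq A_1A_2$ gives $\alpha_1^2\lambda^4L \leq \gamma^3$. Hence $n\rho^2\alpha_1^{3+2\varepsilon}\Omega_1 \leq \alpha_1\Omega_1/16 \leq 1$, and Theorem \ref{thm:pl} applies.

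Once $L$ is replaced by $\max\{1,L\}$ in $A_1$, we also have $t_0 \geq na\kappa\lambda^4/\gamma^3$, and so $\Omega_T \leq 2\alpha_T\sigma^2/n$. As $\nu^{-1} \geq 24a^2\kappa/\mu$, it follows that
\begin{equation*}
    \big(\log(1/\delta) + a\kappa\big)\Omega_T = \bigO\Big(\frac{\sigma^2\nu^{-1}\log(2/\delta)}{n(T+t_0)}\Big).
\end{equation*}
This proves \eqref{eq:printed-pl} with the corrections of Remark \ref{rmk:pl}, and without the terms containing $\log(2d)$ and $C'$.

\paragraph{Counterexamples.} Take $W = \lambda I_n + (1-\lambda)J$ and $f_i(x) = \frac{L}{2}\|x\|^2 + \langle\zeta_i,x\rangle$ with $\sum_i\zeta_i = 0$, so that $f(x) = \frac{L}{2}\|x\|^2$ and $\mu = L$. Unless specified otherwise, $d = L = \sigma_i = 1$, $\rho = 0$, $a = 6$, $x_i^1 = \zeta_i = 0$, and the noise is zero. Note that $z_i^t \sim \mathcal{N}(0,\sigma_i^2/4)$ satisfies Assumption \ref{as:noise}.

\begin{enumerate}
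    \item \emph{The divisor $n$ in \eqref{eq:printed-nc}.} Let $\lambda = 0$, choose any initial models with $\ox^1 = 0$, and set $\zeta_i = -x_i^1$. Then $\Delta_f = \Delta_g = 0$, while the first iteration alone contributes $\Delta_x/T$ to the left-hand side of \eqref{eq:nc-general}. The bound fails as $\Delta_x \to \infty$, for large $n$.

    \item \emph{The divisor $d$ in \eqref{eq:printed-nc}.} Let $\lambda = \frac{1}{2}$ and let the $\zeta_i$ be arbitrary, with $T$ so large that $\alpha^2 = n/T$. The second iterate is $x_i^2 = -\alpha\zeta_i/4$, which contributes $n\Delta_g/(16T^2)$. The bound fails as $\Delta_g \to \infty$, for large $d$.

    \item \emph{The restriction on $\rho$.} Let $\lambda = 0$, $n = 8$, $T = C = \alpha = 2$, $L = \frac{1}{8}$ and $\sigma_i = \frac{1}{10}$. For large $R$, set $\rho = \frac{1}{64R}$, $2^{2+\varepsilon} = 64R^2$ and $x_i^1 = 8\sqrt{R}$. Let $z_i^t = \pm\sigma_i(1 + R\|\nabla f(x_i^t)\|)^{1/2}$ with independent fair signs. All printed hypotheses hold, and \eqref{eq:printed-nc} is $\bigO(R)$ for $\delta = 2^{-9}$. With probability $2^{-8}$, all signs in the first iteration are negative, and then $\|\nabla f(x_i^2)\|^2 \geq R^{3/2}/1600$ for every $i$.

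    \item \emph{The missing $\Delta_g$ in \eqref{eq:printed-pl}.} With the network and costs of example 2, the optimality gap at $T = 2$ is $\alpha_1^2\Delta_g/32$. This is unbounded in $\Delta_g$, whereas \eqref{eq:printed-pl} does not depend on $\Delta_g$.

    \item \emph{The missing $\sigma^2$ in \eqref{eq:printed-pl}.} Let $\lambda = 0$, $n = 2$, $\sigma_i = \sigma$ and $z_i^t \sim \mathcal{N}(0,\sigma^2/4)$. The common model obeys $\ox^{t+1} = (1-\alpha_t)\ox^t - \alpha_t\oz^t$, so $\ox^T$ is a centered Gaussian with variance asymptotic to $9\sigma^2/(22T)$. For large $\sigma$ and $\delta = e^{-\sigma^2}$, the $(1-\delta)$-quantile of $f(\ox^T)$ is of order $\sigma^4/T$ as $T \to \infty$, whereas \eqref{eq:printed-pl} is $\bigO(\sigma^2/T)$.

    \item \emph{The factor $L$ in $A_1$.} Let $\lambda = \frac{1}{2}$ and $L = n^{-1/3}$, and let only the first agent be noisy, with $\sigma_1^2 = n$ and $z_1^t \sim \mathcal{N}(0,n/4)$. Then $\sigma^2 \leq 2$, and the printed conditions allow $t_0$ of order $n^{2/3}$, so that $L\alpha_1^2$ is of order $1/n$. The optimality gap at $T = 2$ is at least $L\alpha_1^2\|z_1^1\|^2/(32n)$, whose $(1-\delta)$-quantile is of order $\log(1/\delta)/n$ as $\delta \to 0$. The coefficient of $\log(2/\delta)$ in \eqref{eq:printed-pl} is only of order $n^{-4/3}$, so the bound fails for large $n$, even with the other two corrections.
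\end{enumerate}

\end{document}
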